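# Minimax estimation of smooth transport maps for general costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vacher, Muzellec, Bach, Vialard and Rudi gave an estimator of the optimal transport map for the Euclidean quadratic cost that runs in time $\tilde O(n^5)$. It is nearly minimax when the map has a non-singular Jacobian and its smoothness $\alpha$ is large compared with the dimension $d$. We extend their theorem to every smooth twisted cost, and to the squared geodesic distance on every closed Riemannian manifold, with no curvature condition. For all $\alpha>1$, non-degenerate maps are estimated at the rate $n^{-2\alpha/(2\alpha+d-2)}$ in expected time $\tilde O(n)$. Without non-degeneracy we obtain, in time $\tilde O(n^3)$, the slower of this rate and $n^{-(\alpha+1)/d}$. A logarithm is lost only in the critical dimensions. When source and target spaces have the same dimension, both exponents are minimax for each individual cost.

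**Key words.** Optimal transport, general costs, Riemannian manifolds, minimax rates

**MSC codes.** 62G05, 49Q22

## 1. Introduction

Let $\mu,\nu$ be probability measures on spaces $X,Y$, and let $c(x,y)$ be the cost of moving unit mass from $x$ to $y$. An optimal transport map $T_0$ minimizes $\int c(x,T(x))\,d\mu(x)$ subject to $T_\#\mu=\nu$. By Kantorovich duality, it is associated with a potential $\phi_0$ that minimizes the convex *semi-dual* functional
$$J(\phi)=-\langle\phi,\mu\rangle-\langle\phi^c,\nu\rangle,\qquad \phi^c(y)=\inf_z\,[c(z,y)-\phi(z)].\tag{1.1}$$
The cost is *twisted* if $y\mapsto\nabla_xc(x,y)$ is injective. The relation $\nabla_xc(x,T_0(x))=\nabla\phi_0(x)$ then determines the map.

We observe two independent $n$-samples, from $\mu$ and from $\nu$, and measure the error of an estimator by
$$e(\hat T)=\int\operatorname{dist}(\hat T(x),T_0(x))^2\,d\mu(x).$$
The minimax theory has been developed for $c(x,y)=|x-y|^2/2$. This excludes data on spheres or rotation groups, other powers of the distance, and matchings between spaces of different dimensions. For such costs, even evaluating $\phi^c$ is a non-convex problem. We therefore ask:

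*How well can a smooth transport map be estimated for a general cost, and can the best rate be attained efficiently?*

### 1.1. Related works

For the quadratic cost and $C^\alpha$ maps with strongly convex Brenier potentials, Hütter and Rigollet [13] identified the minimax exponent
$$\kappa=\frac{2\alpha}{2\alpha+d-2}.$$
Plug-in estimators attain it when the densities are also smooth [2, 17]. Divol, Niles-Weed and Pooladian [9] treat general function classes under Poincaré inequalities; see also [8]. Without strong convexity, Theorem 1 of [9] gives the exponent $\min\big(\frac{2\alpha+2}{2\alpha+2+d},\frac{\alpha+1}d\big)$ for Hölder maps. These results do not provide efficient algorithms for Hölder classes.

The closest work is that of Vacher et al. [22, Theorem 1.1]. They assume the quadratic cost, densities bounded above and below on convex domains, a non-singular Jacobian and $\alpha>d+2$. Their kernel sum-of-squares estimator takes time $\tilde O(n^5)$ and, up to logarithms, has error exponent
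$$\min\Big(\frac{\alpha-1-d}{2d},\kappa\Big)\cdot\min\Big(1,\frac{4\alpha}{2\alpha+3d}\Big).$$

For general smooth costs, sharp rates are known for the empirical transport *value* [18]. Maps satisfy stability bounds under strong $c$-concavity [11] and on manifolds [15], but these bounds do not improve with higher smoothness. We know of no published minimax rate for $C^\alpha$ maps under general costs.

### 1.2. Contributions

The following statement summarizes Theorems 3.4 and 5.1 and Propositions 4.1 and 4.2. The notation $\tilde O$ hides powers of $\log n$, whereas $\lesssim$ hides constants only.

**Theorem 1.1.** *Let $d\ge2$ and $\alpha>1$. Let $c$ be a smooth twisted cost, or half the squared distance on a closed manifold, as in Section 2.1. Suppose that the potential is $C^{\alpha+1}$ (Assumption 2.1). Suppose that $\mu$ has a density bounded above and below on a connected Lipschitz domain or, more generally, satisfies Assumption 2.2.*

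1. *If the potential is strongly $c$-concave, an estimator computable in expected time $\tilde O(n)$ satisfies $\mathbb E\,e(\hat T)\lesssim n^{-\kappa}$.*
2. *Without this condition, an estimator computable in time $\tilde O(n^3)$ satisfies $\mathbb E\,e(\hat T)\lesssim n^{-\min(\kappa,(\alpha+1)/d)}$.*
3. *For every such cost between spaces of equal dimension, both exponents are minimax over the classes defined by Assumptions 2.1 and 2.2.*

*The upper bounds carry a factor $\log n$ when $d=2$, and in part 2 when $d=2\alpha+2$.*

Thus the minimax exponents do not depend on the cost, and degeneracy changes the exponent exactly when $d>2\alpha+2$. No Ma–Trudinger–Wang condition or smoothness of the densities is needed. Part 1 contains [22, Theorem 1.1], with the optimal rate for every $\alpha>1$ and a smaller running time.

The result has three limitations. The estimators use $\alpha$ and the constants in the assumptions. The hidden constants are large, so the guarantees are theoretical. Finally, the lower bound with exponent $(\alpha+1)/d$ loses an arbitrarily small power of $n$, and its source densities are comparable to log-concave functions but are not uniformly bounded above and below.

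### 1.3. Outline of the paper

Section 2 introduces the estimator and the assumptions. Section 3 bounds the error of any approximate minimizer of the empirical semi-dual, and Section 4 computes one. Section 5 proves the lower bounds, using a construction carried out in Appendix A.

## 2. Preliminaries and background

Throughout, $s=\alpha+1>2$.

### 2.1. Costs

We work in either of two settings. The infimum in (1.1) is taken over $\Omega$.

**(E)** $\Omega\subset\mathbb R^d$ is a closed cube, $X$ is a compact subset of its interior, and $Y\subset\mathbb R^{d'}$ is compact. The cost is $C^\infty$ and
$$|y-y'|\lesssim|\nabla_xc(x,y)-\nabla_xc(x,y')|\qquad(x\in X,\ y,y'\in Y).$$
The map $(x,\nabla_xc(x,y))\mapsto y$ is then Lipschitz. We fix a Lipschitz extension $\mathsf E$ with values in $\mathbb R^{d'}$. An example is $|x-y|^p$, $p>1$, for disjoint $X$ and $Y$, after smoothing near the diagonal.

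**(R)** $\Omega=X=Y$ is a closed connected smooth Riemannian manifold of dimension $d$, and $c=\operatorname{dist}^2/2$. We put $\mathsf E(x,p)=\exp_x(-p)$.

In both settings the functions $c(\cdot,y)$ are uniformly semiconcave. If $\phi$ is differentiable and $x\in X$ minimizes $c(\cdot,y)-\phi$, then $y=\mathsf E(x,\nabla\phi(x))$. For (R), see [6, 19]. In (R) the cost is smooth off the cut locus, which is closed, and no $C^2$ function touches $c(\cdot,y)$ from below at a cut point [6, Proposition 2.5].

### 2.2. Multiscale splines

Cover $\Omega$ by finitely many smooth charts defined on cubes; one suffices in (E). Let $\beta_{jk}$ be the tensor B-splines of order $\lfloor s\rfloor+3$ on the dyadic grids of level $j\ge0$ in these charts. In (R), multiply them by a fixed subordinate partition of unity.

Level $j$ contains $O(2^{jd})$ functions. Their supports have diameter $O(2^{-j})$, and a ball of that radius meets $O(1)$ of them. Their derivatives of order $i\le\lfloor s\rfloor+1$ are $O(2^{ij})$. By [7], every $\phi$ with $\|\phi\|_{C^s}\le M$ has an expansion
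$$\phi=\sum_{j,k}\theta_{jk}\beta_{jk},\qquad|\theta_{jk}|\le R\,2^{-js},\tag{2.1}$$
where $R$ is a constant multiple of $M$. Every series of this form has the following properties.

* **(P1)** It is bounded in $C^2$. Its tail beyond level $j$ has $C^i$ norm $O(2^{-j(s-i)})$ for $i\le2$.
* **(P2)** In any smooth parametrization, on each cube of side $2^{-j}$, some polynomial of degree $\lfloor s\rfloor$ approximates it within $O(2^{-js})$, with gradient error $O(2^{-j\alpha})$.

For (P2), apply Taylor's formula to the levels up to $j$ and (P1) to the rest.

### 2.3. Estimation of the transport map

Fix $M$ and a non-degeneracy parameter $\lambda\ge0$.

* If $\lambda>0$, put $r=n^{-\kappa}$ and let $j_1$ be the least integer with $4^{-j_1\alpha}\le r$.
* If $\lambda=0$, put $r=n^{-\min(\kappa,s/d)}$ and let $j_1$ be the least integer with $2^{-j_1s}\le r$.

Note that $\kappa\le s/d$ exactly when $d\le2s$. Put $\bar r=r\log n$ if $d=2$, or if $\lambda=0$ and $d=2s$. Otherwise put $\bar r=r$.

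Let $\mathcal K$ consist of the sums (2.1) over $j\le j_1$; its coefficients range over a box. Let $\hat J$ be (1.1) with the empirical measures $\hat\mu,\hat\nu$ of the samples $(x_i),(y_i)$. Our estimator is
$$\hat T(x)=\mathsf E(x,\nabla\hat\phi(x)),$$
where $\hat\phi$ approximately minimizes $\hat J$ on $\mathcal K$. The candidates are not required to be $c$-concave.

### 2.4. Assumptions

**Assumption 2.1.** We have $\operatorname{supp}\mu\subset X$ and $\nu=(T_0)_\#\mu$, with $T_0:\operatorname{supp}\mu\to Y$. There is $\phi_0$ with $\|\phi_0\|_{C^s(\Omega)}\le M$ such that, for $x\in\operatorname{supp}\mu$ and $z\in\Omega$,
$$G_x(z):=c(z,T_0(x))-\phi_0(z)-c(x,T_0(x))+\phi_0(x)\ge\lambda\operatorname{dist}(z,x)^2.\tag{2.2}$$

For $\lambda=0$, this is the dual certificate that $T_0=\mathsf E(\cdot,\nabla\phi_0)$ is optimal. For $\lambda>0$, it is strong $c$-concavity as studied in [11].

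Up to enlarging $M$, it suffices to check (2.2) for $z$ in a neighborhood of the support. Indeed, take a cutoff $\chi$ supported in that neighborhood and equal to one near the support, and replace $\phi_0$ by $\chi\phi_0-(1-\chi)C$ with $C$ large. We call this *gluing*.

**Assumption 2.2.** For every integer $m\ge1$, there is a subspace of $C^1(\Omega)$ of codimension less than $m$ on which
$$\operatorname{Var}_\mu(v)\le M\,m^{-2/d}\,\|\nabla v\|_{L^2(\mu)}^2.$$

By Weyl's law for the Neumann Laplacian, this holds for densities bounded above and below on a connected Lipschitz domain or closed manifold. It also holds for densities comparable to a log-concave function on a convex subset of a chart, uniformly in that function. To see this, cut the support into at most $k^d$ convex pieces of diameter $O(1/k)$, require $v$ to have the same mean on each, and apply the weighted Payne–Weinberger inequality [10]. That inequality bounds the Poincaré constant of a log-concave measure by its squared diameter.

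The hypotheses of [22, Theorem 1.1] imply both assumptions with $\lambda>0$. Any $C^s$ extension of the Brenier potential remains strongly convex on a small convex neighborhood of the support, and gluing applies.

## 3. Statistical rates

Write $y_i=T_0(x_i')$, where $(x_i')$ is an unobserved sample from $\mu$ independent of $(x_i)$. Let $\hat\mu'$ be its empirical measure and $\xi=\hat\mu'-\hat\mu$. Let $\phi^\circ\in\mathcal K$ be the truncation of $\phi_0$. For $\phi\in\mathcal K$, put $g=\phi-\phi_0$ and
$$D_\phi(x)=\sup_{z\in\Omega}\,[g(z)-g(x)-G_x(z)].$$
Since $\phi_0^c(y_i)-\phi^c(y_i)=D_\phi(x_i')+g(x_i')$, we have
$$\mathcal E(\phi):=\hat J(\phi)-\hat J(\phi^\circ)=\langle D_\phi-D_{\phi^\circ},\hat\mu'\rangle+\langle\phi-\phi^\circ,\xi\rangle.\tag{3.1}$$
The first term will be bounded pointwise, and the second does not involve the cost. We therefore never need an empirical process indexed by $c$-transforms.

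### 3.1. Growth of the semi-dual

**Lemma 3.1.** *On $\operatorname{supp}\mu$, we have $D_{\phi^\circ}\lesssim r$, and $D_\phi\gtrsim|\nabla g|^2$ for every $\phi\in\mathcal K$.*

*Proof.* By (2.2), $D_\phi\le2\|g\|_\infty$. If $\lambda>0$, also $D_\phi\le\|\nabla g\|_\infty^2/(4\lambda)$. With (P1), these give the first claim.

The semiconcave function $G_x$ has an interior minimum at $x$, so $G_x(z)\le C\operatorname{dist}(z,x)^2$. As in [22, Proposition 3.3], test with a gradient step $z=\exp_x(t\nabla g(x))$. For a small constant $t$, this point lies in $\Omega$ and gives $D_\phi(x)\ge(t-C't^2)|\nabla g(x)|^2$. ∎

### 3.2. Comparison of empirical and population norms

**Lemma 3.2.** *There is a random variable $Z_0\ge0$ with $\mathbb EZ_0\lesssim\bar r$ such that, for all $\phi\in\mathcal K$,*
$$\|\nabla g\|_{L^2(\mu)}^2\le C\|\nabla g\|_{L^2(\hat\mu')}^2+Z_0.$$

*Proof.* It suffices to work in one chart. Consider the sets $S=\{x\in Q:|\nabla P(x)|>t\}$, where $Q$ is a cube and $P$ is a polynomial of degree $\lfloor s\rfloor$. They form a class of bounded VC dimension. The relative deviation inequality [4, Theorem 5.1] gives, with probability at least $1-1/n$,
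$$\mu(S)\le2\hat\mu'(S)+C\log n/n\quad\text{for all such }S.$$
Let $0<t\le C$. By (P2), there is a partition into $O(t^{-d/\alpha})$ cubes on each of which $\nabla g$ is within $t$ of some $\nabla P$. Summing over these cubes gives
$$\mu(|\nabla g|>3t)\le2\hat\mu'(|\nabla g|>t)+C\min(1,t^{-d/\alpha}\log n/n).$$
Integrate against $t\,dt$ on $[0,C]$. The remainder is $O((\log n/n)^{\min(1,2\alpha/d)})$, with one more logarithm if $d=2\alpha$. Since $\alpha>1$, this is $O(\bar r)$. On the exceptional event, take $Z_0$ to be a large constant. ∎

### 3.3. Localized concentration

**Lemma 3.3.** *There are random variables $Z_1,Z_2\ge0$ with $\mathbb EZ_1^2+\mathbb EZ_2\lesssim\bar r$ such that, for all $\phi\in\mathcal K$,*
$$|\langle\phi-\phi^\circ,\xi\rangle|\le Z_1\big(\|\nabla g\|_{L^2(\mu)}+C\sqrt r\big)+Z_2.$$

*Proof.* If $\lambda=0$ and $d\ge2s$, put $j_0=-1$ and $Z_1=0$. Otherwise let $j_0\le j_1$ be the least integer with $4^{-j_0\alpha}\le r$.

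*Levels $j\le j_0$.* Consider their span modulo the functions with $\|\nabla v\|_{L^2(\mu)}=0$, which are constant on the support by Assumption 2.2. Choose a basis $(v_i)$ that is orthonormal for this norm and diagonalizes the variance, in decreasing order. The min-max principle gives $\operatorname{Var}_\mu(v_i)\le Mi^{-2/d}$. Hence $Z_1^2=\sum_i\langle v_i,\xi\rangle^2$ satisfies
$$\mathbb EZ_1^2\lesssim n^{-1}\sum_{i\le C2^{j_0d}}i^{-2/d}\lesssim\bar r.$$
The part $v$ of $\phi-\phi^\circ$ on these levels satisfies $|\langle v,\xi\rangle|\le Z_1\|\nabla v\|_{L^2(\mu)}$. By (P1), $\|\nabla v-\nabla g\|_\infty\lesssim\sqrt r$.

*Levels $j_0<j\le j_1$.* The coefficients at level $j$ have Euclidean norm $O(2^{j(d/2-s)})$. These levels therefore contribute at most
$$Z_2=C\sum_{j_0<j\le j_1}2^{j(d/2-s)}\Big(\sum_k\langle\beta_{jk},\xi\rangle^2\Big)^{1/2}.$$
Since $\sum_k\beta_{jk}^2\lesssim1$, we get $\mathbb EZ_2\lesssim n^{-1/2}\sum_{j_0<j\le j_1}2^{j(d/2-s)}$. The sum is empty if $\lambda>0$. If $\lambda=0$, the bound is of order $n^{-\kappa}$, $n^{-1/2}\log n$ or $n^{-s/d}$, according as $d<2s$, $d=2s$ or $d>2s$. ∎

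### 3.4. Proof of the upper bound

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, there is a random variable $Z\ge r$ with $\mathbb EZ\lesssim\bar r$ such that, for all $\phi\in\mathcal K$,*
$$\|\nabla g\|_{L^2(\mu)}^2+\|\nabla g\|_{L^2(\hat\mu')}^2+r\le C\big(\mathcal E(\phi)+Z\big).\tag{3.2}$$
*In particular, if $\mathbb E\,\mathcal E(\hat\phi)\le C\bar r$, then $\mathbb E\,e(\hat T)\lesssim\bar r$.*

*Proof.* By (3.1) and Lemmas 3.1–3.3, a fixed positive multiple of the sum of the two squared norms is at most
$$\mathcal E(\phi)+C(r+Z_0)+Z_1\big(\|\nabla g\|_{L^2(\mu)}+C\sqrt r\big)+Z_2.$$
Young's inequality gives (3.2) with $Z=C(r+Z_0+Z_1^2+Z_2)$. The last claim follows because $\mathsf E(x,\cdot)$ is uniformly Lipschitz on bounded sets. ∎

## 4. Algorithms and associated complexity

We count operations in the real RAM model with random sampling. Evaluating the fixed objects $c$ and $\mathsf E$, or the metric, charts and cutoffs and their derivatives, has unit cost. Once $\hat\phi$ is known, evaluating $\hat T$ takes $O(\log n)$ operations.

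### 4.1. Possibly degenerate maps

We use stochastic gradients for the semi-dual [12], with separate step sizes across scales as in online nonparametric regression [16].

**Proposition 4.1.** *If $\lambda=0$, one can compute $\hat\phi\in\mathcal K$ with $\mathbb E\,\mathcal E(\hat\phi)\le Cr$ in time $\tilde O(n^3)$.*

*Proof.* We first find a minimizer of $c(\cdot,y)-\phi$ up to error $O(r)$. In (R), minimize instead $|v|^2/2-\phi(\exp_yv)$ over a cube of $T_y\Omega$ containing the ball of radius $\operatorname{diam}\Omega$. The minimum is the same, and $\exp_y$ sends near-minimizers to near-minimizers.

In either setting, divide the cube into $O(r^{-d/s})=O(n)$ cells. By (P2), polynomial interpolation at a fixed pattern of nodes has error $O(r)$ on each cell. By Tarski–Seidenberg elimination, deciding whether a polynomial of fixed degree takes a value below $t$ on a box requires $O(1)$ operations. Bisection on $t$, and then on the box, gives a near-minimizer in total time $\tilde O(n)$.

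At each step, draw $i$ uniformly and compute such a point $z$ for $y=y_i$. The vector $(\beta_{jk}(z)-\beta_{jk}(x_i))_{jk}$ is an $O(r)$-subgradient of the $i$-th term of $\hat J$, and it has bounded Euclidean norm on each level.

Let $R_j\asymp2^{j(d/2-s)}$ be the diameter of the coefficient box at level $j$. Run $S$ projected subgradient steps, with step size $R_j/\sqrt S$ at level $j$. Telescoping the squared distance to the coefficients of $\phi^\circ$ bounds the linear regret of that level by $CR_j\sqrt S$. By convexity, the averaged iterate satisfies
$$\mathbb E\,\mathcal E(\hat\phi)\le C\Big(r+S^{-1/2}\sum_{j\le j_1}R_j\Big).$$
Take $S=\lceil(\sum_jR_j/r)^2\rceil$. This is $\tilde O(n)$ if $d\ge2s$, and $O(r^{-2})=O(n^2)$ otherwise. ∎

**Remark (Sobolev potentials).** The formal version of the theorem in [22] uses $H^s$ instead of $C^s$. Suppose that $\alpha>d$ and that $\mu$ has a bounded density. Then Theorem 3.4 and Proposition 4.1, with $\lambda=0$, also hold when $\|\phi_0\|_{H^s}\le M$.

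Indeed, put $s'=s-d/2>2$. Define $\mathcal K$ by $|\theta_j|_2\le R2^{-js'}$, as [7] permits, and take $2^{-j_1s'}\asymp r$. Properties (P1) and (P2) hold with $s'$ in place of $s$, which suffices for Lemmas 3.1 and 3.2 because $2(s'-1)>d$. Level $j$ still has gradient $O(2^{-j\alpha})$ in $L^2(\mu)$, which suffices for Lemma 3.3. The time is $\tilde O(r^{-2-d/s'})$, and its exponent in $n$ is $2\alpha(\alpha+1)/(\alpha^2-(d/2-1)^2)\le3$.

### 4.2. Non-degenerate maps

The faster algorithm takes gradient steps in an $H^1$ metric, as in [14]. Each step is computed by randomized block coordinate descent [21].

**Proposition 4.2.** *If $\lambda>0$, one can compute $\hat\phi\in\mathcal K$ with $\mathbb E\,\mathcal E(\hat\phi)\le C\bar r$ in expected time $\tilde O(n)$.*

*Proof.* We split $\mathcal K$ into finitely many boxes, run the same procedure on each, and compare the outputs. We may assume that $n$ is large.

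**1) A good box.** Each $G_x$ has a uniformly Hölder Hessian on a ball of fixed radius about $x$. In (R), this holds because the pairs $(x,y)$ for which $x$ minimizes $c(\cdot,y)-\phi$, for some $\phi$ in the closed $C^s$ ball, form a compact set disjoint from the cut locus. By (2.2), $G_x$ is therefore uniformly strongly convex on a smaller ball of fixed radius, and bounded away from zero outside it.

Consequently, there are constants $\lambda'>0$ and $0<\epsilon_0\le\lambda'/4$ with the following property. If $\|g\|_{C^2}\le\epsilon_0$, then $F=c(\cdot,T_0(x))-\phi$ has a minimizer $z^*$ with
$$F\ge\min F+\lambda'\operatorname{dist}(\cdot,z^*)^2,\qquad\operatorname{dist}(z^*,x)\lesssim|\nabla g(x)|.\tag{4.1}$$
By (P1), subdividing the coefficient intervals of finitely many coarse levels splits $\mathcal K$ into $O(1)$ boxes of $C^2$ diameter at most $\epsilon_0/2$. A box containing $\phi^\circ$ is called *good*. Property (4.1) holds throughout it.

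**2) Evaluating $c$-transforms.** Apply branch and bound to $F$ in the charts. At depth $k$, keep and subdivide the cells having a vertex whose value is within $C4^{-k}$ of the least value found.

By semiconcavity, a cell containing a global minimizer has a vertex of value at most $\min F+C4^{-k}$, so it is always kept. Depth $O(\log n)$ thus gives an $r$-minimizer for any $\phi\in\mathcal K$. Under (4.1), all retained cells lie within $O(2^{-k})$ of $z^*$, so their number is bounded by a constant. We discard the box if this constant is ever exceeded. A good box is never discarded.

**3) Outer iteration.** Given an iterate $\phi$, compute $r$-minimizers $z_i$ for all $y_i$, and let $\tilde\mu$ be their empirical measure. For increments $v$ such that $\phi+v$ stays in the box, define
$$q(v)=\langle v,\tilde\mu-\hat\mu\rangle+\|\nabla v\|_{L^2(\tilde\mu)}^2/\lambda'.$$
On a good box,
$$\langle v,\tilde\mu-\hat\mu\rangle-r\le\hat J(\phi+v)-\hat J(\phi)\le q(v)+2r.\tag{4.2}$$
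The left inequality follows by testing at $z_i$. For the right one, (4.1) gives $F(z)\ge F(z_i)+\frac{\lambda'}2\operatorname{dist}(z,z_i)^2-2r$, while
$$v(z)\le v(z_i)+|\nabla v(z_i)|\operatorname{dist}(z,z_i)+\tfrac{\lambda'}4\operatorname{dist}(z,z_i)^2.$$
Subtract and minimize over the distance.

Let $\phi^+=\phi+v$, where $v$ minimizes $q$ with expected error $O(r)$. By (4.1), $\operatorname{dist}(z_i,x_i')\lesssim|\nabla g(x_i')|+\sqrt r$. Together with (P1) and (3.2), this yields
$$\|\nabla(\phi^\circ-\phi)\|_{L^2(\tilde\mu)}^2\le C(\mathcal E(\phi)+Z).$$
Compare $v$ with $t(\phi^\circ-\phi)$ in (4.2). Conditionally on the samples and on $\phi$,
$$\mathbb E\,\mathcal E(\phi^+)\le(1-t)\mathcal E(\phi)+Ct^2(\mathcal E(\phi)+Z)+Cr.$$
For a small constant $t$, the right side is at most $(1-t/2)\mathcal E(\phi)+CZ$. After $O(\log n)$ rounds, the expected excess is therefore at most $C\bar r$.

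**4) Minimizing $q$.** Regard $q$ as a function of the coefficient blocks $\theta_j$ of $v$. Its Gram matrix is assembled in time $\tilde O(n)$. The block coupling levels $i\le j$ has $O(2^{jd})$ nonzero entries. The quadratic part of $q$ within level $j$ is bounded by
$$\|b\|_j^2=C\sum_k4^j\,\tilde\mu(\operatorname{supp}\beta_{jk})\,b_k^2,$$
and the level-$j$ box has squared diameter $O(4^{-j\alpha})$ in this seminorm.

Update level $j$ by minimizing $\langle\nabla_jq,b\rangle+\|b\|_j^2$ over feasible increments $b$. This problem separates over coordinates. If $\theta^*$ minimizes $q$ and $0<t_j\le1$, testing $b=t_j(\theta_j^*-\theta_j)$ shows that $q$ decreases by at least
$$t_j\langle\nabla_jq,\theta_j-\theta_j^*\rangle-Ct_j^24^{-j\alpha}.$$
Set $t_j=4^{(j-j_1)\alpha}/(j_1+1)$ and $S=\sum_jt_j^{-1}$, and choose level $j$ with probability $1/(St_j)$. By convexity, the expected decrease is at least $(q-\min q-Cr)/S$. Hence $O(S\log n)$ updates give expected error $O(r)$.

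An update at level $j$ costs $\tilde O(2^{jd})$. The contributions of levels $i\le j$ to $\nabla_jq$ are computed directly. Those of finer levels are stored, and refreshed whenever the finer level is updated. The expected total cost is
$$\tilde O\Big(\sum_j2^{jd}4^{(j_1-j)\alpha}\Big)=\tilde O(2^{j_1d}+4^{j_1\alpha})=\tilde O(n).$$

Finally, evaluate $\hat J$ within $r$ at the surviving outputs by step 2, and return the best one. Its objective exceeds that of the output from a good box by at most $2r$. ∎

## 5. Matching lower bounds

Let $\mathcal R_n(M,\lambda)$ be the minimax value of $\mathbb E\,e(\hat T)$ under Assumptions 2.1 and 2.2.

**Theorem 5.1.** *Fix any cost in setting (R), or in setting (E) with $d'=d$ and with $X,Y$ of nonempty interior. There are $M_0,\lambda_0>0$ such that, for $M\ge M_0$ and large $n$:*

1. *$\mathcal R_n(M,\lambda)\gtrsim n^{-\kappa}$ for $0\le\lambda\le\lambda_0$;*
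2. *if $d>2s$, then $\mathcal R_n(M,0)\gtrsim n^{-s/d-\epsilon}$ for every fixed $\epsilon>0$.*

### 5.1. A normal form for the cost

Choose an interior pair $(x_0,y_0)$ near which $c$ is smooth and $D^2_{xy}c$ is invertible. Any interior pair works in (E), and $x_0=y_0$ works in (R). In suitable coordinates centered at this pair,
$$b_0(p,y):=c(p,0)+c(0,y)-c(0,0)-c(p,y)=p\cdot y+O(|(p,y)|^3).$$
Cut off the remainder so that it is unchanged near the origin and has Hessian of norm at most $1/10$ on $\mathbb R^{2d}$.

Let $0\prec A\preceq I$ be diagonal. Define $\Phi$ by $\nabla_yb_0(\Phi(p),Ap)=p$. Then $\Phi(0)=0$, $\|D\Phi-I\|\le2/9$, and the higher derivatives of $\Phi$ are bounded uniformly in $A$. We use $p$ as a new source coordinate and put $b(p,y)=b_0(\Phi(p),y)$. Thus $\|b_{py}-I\|\le1/2$ and $\nabla_yb(p,Ap)=p$. Differentiating the last identity gives $b_{py}=I-Ab_{yy}$ at $(p,Ap)$.

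For a bounded smooth function $\varphi$, set
$$f(p)=b(p,Ap)-\tfrac12p\cdot Ap+\varphi(p).$$
Define $T(p)$ by $\nabla_pb(p,T(p))=\nabla f(p)$. Since $\nabla f(p)=(\nabla_pb)(p,Ap)+\nabla\varphi(p)$, the implicit function theorem gives
$$T(p)=Ap+(I+A\mathsf C(p))\nabla\varphi(p)+Q(p,\nabla\varphi(p)).\tag{5.1}$$
Here $\mathsf C=b_{yy}(I-Ab_{yy})^{-1}$, and $Q$ vanishes to second order in its second argument. All derivatives of $\mathsf C$ and $Q$ are bounded, uniformly in $A$, when that argument is bounded.

The function $v\mapsto b(z,Av)-\frac12v\cdot Av$ has a critical point at $z$ and Hessian at most $-A/2$. Therefore
$$f(z)-b(z,Av)\ge\tfrac14(z-v)\cdot A(z-v)-\tfrac12v\cdot Av+\varphi(z).\tag{5.2}$$
In particular, $f-b(\cdot,T(p))$ is coercive. If $T$ is injective, its only critical point is $p$, which is thus its minimizer.

Fix a small cube $U$ about the origin. If $T$ is injective and $\|\varphi\|_{C^s}$ is small, gluing $c(\cdot,y_0)-f$ now gives Assumption 2.1 with $\lambda=0$ for every source supported in $U$. The constant $M$ does not depend on $A$.

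*Proof of Theorem 5.1(1).* We transfer the argument of [13] to these coordinates. Take $A=I$ and $\mu$ uniform on $U$. Let $\varphi$ be a sum of $\asymp m^d$ disjoint rescaled bumps in $U$, with width $1/m$, height $m^{-s}$ and arbitrary signs.

These functions are bounded in $C^s$ and tend to zero in $C^2$. The quadratic growth in (5.2) persists under small $C^2$ perturbations, so gluing gives (2.2) with a fixed $\lambda_0>0$.

By (5.1), $T$ is the identity outside the bumps and $DT=I+O(m^{1-\alpha})$. Flipping one sign changes the target by $O(m^{2-2\alpha-d})$ in squared Hellinger distance. On that cell, it changes the map by $\gtrsim m^{-2\alpha-d}$ in squared $L^2$ distance. Assouad's lemma with $m\asymp n^{1/(2\alpha+d-2)}$ gives the claim. ∎

### 5.2. Degenerate maps

Assume $d>2s$ and fix a large integer $N$. From now on constants may depend on $N$. Put
$$H=n^{-(1+2/N)/d},\quad\varepsilon=H^{1/N},\quad h=\varepsilon^2H,\quad\delta=\varepsilon h,\quad\ell=\delta^{(\alpha-1)/(2d-2)}.$$
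For $N$ large, $H\le\delta^{1/4}\le\ell\le\varepsilon$. Also put
$$A=\varepsilon\operatorname{diag}(\ell^{2(d-j)})_{j=1}^d,\qquad\Delta=\varepsilon^2\delta^{s/2},\qquad K=2dN,$$
so that $\varepsilon^K\le n^{-2}$. We use the variable $x=p/\varepsilon$ and the log-concave probability density $\omega(x)=\prod_j(\pi\cosh x_j)^{-1}$.

Let $\chi$ be smooth and compactly supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\chi(\cdot-k)=1$. Define the random phase
$$\vartheta(x)=\sum_kt_k\,\chi(x/H-k),$$
where the variables $\varepsilon t_k$ are independent with a fixed smooth, compactly supported density.

The next proposition gives two separated maps whose targets differ, up to a negligible error, only in the $N$-th harmonic of this phase. It is proved in Appendix A.

**Proposition 5.2.** *There are functions $\rho,q_0,q_1,\varphi_+,\varphi_-$, depending on $(t_k)$, with the following properties, uniformly in $(t_k)$. For $\sigma=\pm1$, let $T_\sigma$ be the map (5.1) associated with $\varphi_\sigma$.*

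**(a)** *We have $\|\varphi_\sigma\|_{C^s}\to0$, the map $T_\sigma$ is injective, and*
$$T_\sigma(\varepsilon x)=\varepsilon Ax+\sigma\Delta\big(\mathsf v(x)+O(\varepsilon)\big),$$
*where $\mathsf v$ is deterministic and $\|\mathsf v\|_{L^2([0,1]^d)}\gtrsim1$.*

**(b)** *We have $2/3\le\rho\le3/2$ and $\int\rho\omega=1+O(n^{-2})$. The image of $\rho\omega$ under $x\mapsto(\varepsilon A)^{-1}T_\sigma(\varepsilon x)$ has density*
$$\big(q_0+\sigma q_1+O(n^{-2})\big)\,\omega,\qquad q_0=\rho+O(\varepsilon),\quad q_1=O(\varepsilon).$$

**(c)** *At each $x$, the values of $\rho$ and $q_0$ are linear combinations of $1$ and $e^{\pm\mathrm i\vartheta(x)}$, and that of $q_1$ is a linear combination of $e^{\pm\mathrm iN\vartheta(x)}$. The coefficients are bounded. They depend on $(t_k)$ only through derivatives of $\vartheta$ at $x$ of order at least one.*

*Proof of Theorem 5.1(2).* Take as source the normalized restriction of $\rho\omega$ to $\{\varepsilon x\in U\}$, and as map $T_\sigma$. By (a), (b) and Sections 2.4 and 5.1, both assumptions hold for large $n$, with $M$ independent of $N$.

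The restriction removes mass $O(e^{-c'/\varepsilon})$ for some $c'>0$. Up to total variation $O(1/n)$, we may thus give the rescaled source observations density $\rho\omega$, and the rescaled target observations density $(q_0+\sigma q_1)\omega$. We compare the two joint densities after averaging over $(t_k)$.

Join two of the $2n$ observations when their sup-distance is at most $2H$. By counting spanning trees, the probability that some component has more than $N$ points is $O(n^{N+1}H^{dN})=O(1/n)$. Fix a configuration with no such component. Distinct components involve disjoint sets of variables $t_k$, so the averaged density factorizes over components. After removing the factors $\omega$, each component contributes at least $2^{-N}$.

Expand the contribution of one component using (c). A term $F(t)$ changes with $\sigma$ only if it contains an odd number of factors from $q_1$. Adding $z\in\mathbb R$ to all the relevant $t_k$ leaves its coefficients unchanged, so
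$$F(t+z\mathbf1)=e^{\mathrm imz}F(t).$$
The integer $m$ is an odd multiple of $N$ plus an integer of modulus at most $N-1$. Hence $m\ne0$. Integrate by parts $K$ times in the direction $\mathbf1$ against the density of these $O(1)$ variables. This gives $|\mathbb EF|\lesssim\varepsilon^K\le n^{-2}$.

The ratio of the two averaged densities is therefore $(1+O(n^{-2}))^{2n}=1+O(1/n)$ on these configurations. Their total variation distance tends to zero, so every test of $\sigma$ has average error probability at least $1/2-o(1)$.

Given $\hat T$, choose the sign for which $\varepsilon Ax+\sigma\Delta\mathsf v$ is closer to $\hat T(\varepsilon x)$ in $L^2([0,1]^d)$. The density $\rho\omega$ is bounded below on this cube. By (a) and the triangle inequality, a wrong choice forces $e(\hat T)\gtrsim\Delta^2$. Finally, $\Delta^2=n^{-s/d-O(1/N)}$, and $N$ is arbitrarily large. ∎

## Appendix A. Additional results

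This appendix proves Proposition 5.2. Put $B=\operatorname{diag}(\ell^{2j-2})$ and $a=\varepsilon\ell^{2d-2}$, so that $A=aB^{-1}$. We seek $\varphi(\varepsilon x)=\varepsilon^2a\,\psi(x)$. By (5.1), $T(\varepsilon x)=\varepsilon A(x+u(x))$ with
$$u=B\Big[(I+A\mathsf C)\nabla\psi+(\varepsilon a)^{-1}Q(\varepsilon x,\varepsilon a\nabla\psi)\Big],\tag{A.1}$$
where $\mathsf C$ is evaluated at $\varepsilon x$. Define the commuting operators $\partial_j^\omega=\partial_j-\tanh x_j$ and
$$\operatorname{div}_BV=\omega^{-1}\operatorname{div}(\omega BV)=\sum_j\ell^{2j-2}\partial_j^\omega V_j.$$

We first construct a large potential with a small linearized effect on the target. We then move that effect into the $N$-th harmonic. The hierarchy of scales in $A$ comes from the Knothe limit [5]. The paired oscillations adapt Nash's device [20], and the correctors follow two-scale homogenization [3].

### A.1. A potential with a small linearized effect

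Let $\mathcal C$ be the class of functions on $\mathbb R^d$, depending on $n$, such that $|\partial^\gamma F|\le C_\gamma\ell^{-|\gamma|}$ for all $\gamma$. Let $\mathcal W$ consist of the vector fields with $V_j\in\ell^{1-j}\mathcal C$. The definition of $A$ gives $A\mathsf C\,\mathcal W\subset\varepsilon\mathcal W$.

Choose functions $p_1,p_2$ on $\mathbb R$, bounded with all their derivatives, that are centered and orthonormal for the weight $(\pi\cosh)^{-1}$. For $2\le m\le d$, set
$$\begin{aligned}\zeta_m&=p_1(x_{m-1})\cos(x_m/\ell)+p_2(x_{m-1})\sin(x_m/\ell),\\ \zeta_m^\perp&=p_1(x_{m-1})\sin(x_m/\ell)-p_2(x_{m-1})\cos(x_m/\ell).\end{aligned}$$
Let $w=1+\eta\sum_m\zeta_m$, where $\eta>0$ is a small constant fixed in Section A.2. Note that $\int w\omega=1$.

**Lemma A.1.** *There are a function $g$ and a field $V$ with components in $\mathcal C$ such that*
$$\nabla g\in\mathcal W,\qquad\ell^{d-1}g=\sin x_d+O(\ell),\qquad\operatorname{div}_B\big(w(I+A\mathsf C)\nabla g\big)=\operatorname{div}_BV.$$

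*Proof.* We first show that every $V\in\mathcal W$ admits $g'\in\ell^{2-d}\mathcal C$ with $\nabla g'\in\mathcal W$ and
$$\operatorname{div}_B(V+w\nabla g')\in\partial_1^\omega\mathcal C.\tag{A.2}$$
We eliminate the components $m=d,\dots,2$ in turn. Suppose that $V_j=0$ for $j>m$. Let $E_m$ denote weighted integration over $x_1,\dots,x_{m-1}$, with $E_1$ the identity. Put
$$g_m=-\ell\eta^{-1}(E_mV_m)\,\zeta_m^\perp\in\ell^{2-m}\mathcal C.$$
This function does not depend on $x_1,\dots,x_{m-2}$, and differentiating it in $x_{m-1}$ loses no power of $\ell$. Thus $\nabla g_m\in\mathcal W$.

The means in $x_{m-1}$ of $\zeta_m$, $\zeta_m^\perp$ and $\zeta_m\zeta_m^\perp$ vanish, and that of $\zeta_m^2$ is one. Also $\ell\partial_m\zeta_m^\perp=\zeta_m$. Consequently,
$$E_m(w\,\partial_jg_m)=-\mathbf1_{j=m}\,E_mV_m\qquad(j\ge m).$$
So $V'=V+w\nabla g_m$ satisfies $E_mV'_j=0$ for all $j\ge m$.

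If $F\in\mathcal C$ has mean zero in $x_i$, then $F=\partial_i^\omega G$ with
$$G=\cosh x_i\int_{-\infty}^{x_i}\frac F{\cosh}=-\cosh x_i\int_{x_i}^\infty\frac F{\cosh}\ \in\mathcal C.$$
Apply this to each term of $V'_j=\sum_{i<m}(E_i-E_{i+1})V'_j$. For $j\ge m$, we get $V'_j=\sum_{i<m}\partial_i^\omega G_{ij}$ with $G_{ij}\in\ell^{1-j}\mathcal C$. Without changing $\operatorname{div}_BV'$, we may therefore delete component $j$ and add
$$\ell^{2(j-i)}\partial_j^\omega G_{ij}\in\ell^{j-2i}\mathcal C\subset\ell^{1-i}\mathcal C$$
to each component $i<m$. The new field lies in $\mathcal W$ and has no component of index at least $m$. Induction proves (A.2) with $g'=\sum_mg_m$.

Now start from $g^0=\ell^{1-d}\sin x_d$ and apply (A.2) to $w(I+A\mathsf C)\nabla g^0$. Adding the resulting $g'$ to $g^0$ leaves the untreated field $wA\mathsf C\nabla g'\in\varepsilon\mathcal W$. Apply (A.2) to that field, and repeat. After a bounded number $k$ of steps we have $\varepsilon^k\ell^{1-d}\le1$, so the untreated field has components in $\mathcal C$. ∎

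### A.2. Oscillating correctors

Let $k_1=e_1$ and $k_i=2^{(i-1)/d}e_1+e_i$ for $2\le i\le d$. Define the phases $\Theta_i(x)=k_i\cdot x/h+\vartheta(x)$.

A *profile* is a function $F(x,\tau)$ on $\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)^d$, which will eventually be evaluated at $\tau=\Theta(x)$. Write $\bar F$ for its mean in $\tau$, and call it *slow* if $F=\bar F$. Let $\mathcal S$ be the class of scalar or vector profiles satisfying
$$|\partial_x^\gamma\partial_\tau^{\gamma'}F|\le C_{\gamma\gamma'}H^{-|\gamma|}$$
uniformly in $n$ and $(t_k)$. It contains $\mathcal C$.

On profiles we replace $\partial_j$ by the total derivative $D_j=\partial_j+\sum_i(\partial_j\Theta_i)\partial_{\tau_i}$, both in (A.1) and in $\operatorname{div}_B$. Put $D_j^\omega=D_j-\tanh x_j$ and $L_j=\sum_ik_{ij}\partial_{\tau_i}$. Since $h\nabla\vartheta\in\varepsilon\mathcal S$,
$$hD_j-L_j\ \text{ and }\ hD_j^\omega-L_j\ \text{ map }\mathcal S\text{ into }\varepsilon\mathcal S.\tag{A.3}$$
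All these operators preserve mean zero.

For $m\in\mathbb Z^d\setminus\{0\}$, the nonzero algebraic integer $\sum_im_ik_{i1}$ has field norm of modulus at least one. Its own modulus is therefore $\gtrsim|m|^{1-d}$. By Fourier series, $L_1$ is invertible on the mean-zero profiles in $\mathcal S$. Iterating (A.3), we can write any such profile, for any fixed $k$, as
$$F=hD_1^\omega G+F',\qquad G\in\mathcal S,\quad F'\in\varepsilon^k\mathcal S.\tag{A.4}$$

Write $V\equiv V'$ if $\operatorname{div}_B(V-V')\in\operatorname{div}_B(\varepsilon\mathcal S)$. Then
$$\ell^{1-j}Fe_j\equiv0\qquad\text{if }j\ge2,\ F\in\mathcal S,\ \bar F=0.\tag{A.5}$$
Indeed, by (A.4) this field has the same divergence as $\ell^{j-1}(hD_j^\omega G)e_1+\ell^{1-j}F'e_j$, which lies in $\varepsilon\mathcal S$ for large $k$.

Define the source profile and a constant matrix by
$$\rho=w\Big(1+\eta\sum_i\cos\tau_i\Big),\qquad\Gamma_{il}=\overline{\left(\frac{\cos\tau_i\,\cos N\tau_l}{1+\eta\sum_j\cos\tau_j}\right)}.$$
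Expanding the denominator gives $\Gamma=2^{-N}(-\eta)^{N-1}I+O(\eta^N)$. Fix $\eta$ so small that $\Gamma$ is invertible and $2/3\le\rho\le3/2$.

**Lemma A.2.** *Let $V\in\mathcal S$ be a vector profile. Each of the following relations has a solution $\psi\in h\mathcal S$, for suitable slow $W,U_l\in\mathcal S$:*
$$\text{(i)}\quad\rho D\psi\equiv V+W,\qquad\qquad\text{(ii)}\quad\rho D\psi\equiv V+\sum_{l=1}^dU_l\cos(N\tau_l)\,e_1.$$

*Proof.* For $v\in\mathcal S$, put
$$m_j(v)=\eta w\sum_i\frac{k_{ij}}{k_{i1}}\,\overline{v\cos\tau_i},\qquad\text{so that}\quad m_1(v)=\overline{\rho v}-w\bar v.$$
If $\bar v=0$, then $\overline{\rho L_jL_1^{-1}v}=m_j(v)$. By (A.3) and (A.5), the profile $\psi=hL_1^{-1}v$ then satisfies
$$\rho D\psi\equiv\rho v\,e_1+\sum_{j\ge2}m_j(v)e_j.$$
Likewise, $V\equiv V_1e_1+\sum_{j\ge2}\bar V_je_j$.

For (i), take $v=(V_1+W_1)/\rho$ with $W_1=-\overline{V_1/\rho}\,\big/\,\overline{1/\rho}$, so that $\bar v=0$. Then set $W_j=m_j(v)-\bar V_j$ for $j\ge2$.

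For (ii), take $v=(V_1+\sum_lU_l\cos N\tau_l)/\rho$. The equations $m_j(v)=\bar V_j$, $1\le j\le d$, form a linear system for $(U_l)$. Its matrix $\eta\,(k_{ij}/k_{i1})^\top\Gamma$ is constant and invertible. Since $\overline{\rho v}=\bar V_1$, the first equation also gives $\bar v=0$. ∎

### A.3. Proof of Proposition 5.2

We expand the pushforward, solve the resulting equation to high order, and then check (a)–(c).

**1) Expansion.** Consider profiles $\psi\in\sigma\delta g+\delta h\mathcal S$, with $g$ from Lemma A.1. In (A.1), the term $(\varepsilon a)^{-1}Q$ lies in $\varepsilon^2\delta^2\mathcal S$, and $u_j\in\delta\ell^{j-1}\mathcal S$.

After evaluation at $\tau=\Theta(x)$, we have $\partial^\gamma u=O(\varepsilon h^{1-|\gamma|})$ and $\partial^\gamma\rho=O(h^{-|\gamma|})$. Thus $\mathrm{id}+tu$ is a diffeomorphism for $0\le t\le1$. Consider the density of $(\mathrm{id}+tu)_\#(\rho\omega)$ relative to $\omega$. The derivatives of $\log\omega$ are bounded, so the change of variables formula, written in the variable $x/h$, shows that its $K$-th derivative in $t$ is $O(\varepsilon^K)$. Its Taylor coefficients are found by integrating against test functions. At $t=1$, it therefore equals $P(\psi)+O(\varepsilon^K)$, where
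$$P(\psi)=\sum_{|\gamma|<K}\frac{(-1)^{|\gamma|}}{\gamma!}(D^\omega)^\gamma(\rho u^\gamma)=\rho-\operatorname{div}_B\mathcal F(\psi).$$

To define $\mathcal F$, start from $\rho B^{-1}u$. For each $\gamma$ with $2\le|\gamma|<K$, let $j$ be the least index with $\gamma_j>0$, and add
$$\frac{(-1)^{|\gamma|+1}}{\gamma!}\,\ell^{2-2j}(D^\omega)^{\gamma-e_j}(\rho u^\gamma)\,e_j.$$
There are at least two factors in $u^\gamma$, each in $\delta\ell^{j-1}\mathcal S$. Each added term thus belongs to $h^{1-|\gamma|}\delta^{|\gamma|}\mathcal S\subset\varepsilon\delta\mathcal S$.

Apply Lemma A.1 to the part $w$ of $\rho$, and (A.5) to the part $\rho-w$. This gives
$$\operatorname{div}_B\mathcal F(\sigma\delta g)\in\operatorname{div}_B(\delta\mathcal S).\tag{A.6}$$
Next let $\psi'\in\varrho h\mathcal S$ with $\varrho\le\delta$. By (A.1), adding $\psi'$ to $\psi$ changes $B^{-1}u$ by $D\psi'$ plus an element of $\varepsilon\varrho\mathcal S$. In each higher-order term, the change replaces one factor $\delta$ by $\varrho$. Hence
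$$\mathcal F(\psi+\psi')-\mathcal F(\psi)-\rho D\psi'\in\varepsilon\varrho\,\mathcal S.\tag{A.7}$$

**2) Iteration.** We claim that for each $k\le K$ there are $\psi_\sigma\in\sigma\delta g+\delta h\mathcal S$ and slow $W,U_l\in\delta\mathcal S$, with $W$ and $U_l$ independent of $\sigma$, such that
$$\operatorname{div}_B\mathcal F(\psi_\sigma)=\operatorname{div}_B\Big(W+\sigma\sum_lU_l\cos(N\tau_l)e_1+R_\sigma\Big),\qquad R_\sigma\in\varepsilon^k\delta\mathcal S.$$
For $k=0$, this is (A.6). Given the claim for $k$, write $R_\sigma=R'+\sigma R''$. After rescaling, apply Lemma A.2(i) to $-R'$ and Lemma A.2(ii) to $-R''$. This gives $\psi',\psi''\in\varepsilon^k\delta h\mathcal S$. Add $\psi'+\sigma\psi''$ to $\psi_\sigma$, and add the slow profiles from the lemma to $W$ and $U_l$. By (A.7), the claim holds for $k+1$.

**3) Conclusion.** Stop at $k=K$ and set
$$q_0=\rho-\operatorname{div}_BW,\qquad q_1=-D_1^\omega\sum_lU_l\cos N\tau_l.$$
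Evaluate all profiles at $\tau=\Theta(x)$. The pushforward formula in (b) follows from steps 1 and 2. The mass estimate follows by applying (A.4) to $\rho-w$ and integrating against $\omega$.

The functions $g$ and $w$ are deterministic. Every later operation is a differentiation or acts pointwise in $x$, and $(t_k)$ enters the profiles only through the term $\nabla\vartheta$ in the operators $D_j$. This proves (c).

Finally, $\nabla\varphi_\sigma=\varepsilon a\,D\psi_\sigma$ is a sum of two terms.

* The first is $\sigma\Delta\mathsf v$, with $\mathsf v=\ell^{d-1}\nabla g$. In the variable $p$ it varies at scale $\varepsilon\ell\ge\delta^{1/2}$, so its $C^\alpha$ norm is $O(\Delta\delta^{-\alpha/2})=o(1)$.
* The second has amplitude $O(\varepsilon a\delta)=O(\varepsilon^2\delta^\alpha)$ and varies at scale $\varepsilon h=\delta$. Its $C^\alpha$ norm is $O(\varepsilon^2)$, and its supremum is $O(\ell\Delta)$.

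Also $\|\varphi_\sigma\|_\infty\to0$, so $\|\varphi_\sigma\|_{C^s}\to0$. The expansion in (a) now follows from (5.1) and $\|A\|\le\varepsilon$. Injectivity was shown in step 1. By Lemma A.1, $\int_{[0,1]^d}\mathsf v_d=\sin1+O(\ell)$, which completes (a). ∎
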